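# How Accurate Must the Critic Be? An $N^{-\Theta(N)}$ Threshold for Decentralized Single-Timescale Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for decentralized Actor-Critic (AC) bound the average squared policy gradient by a vanishing term plus an error floor $\varepsilon$. They leave open what happens to the return. We determine how small the floor must be to protect the return of $N$ agents with a fixed local policy class: the threshold is $\varepsilon=N^{-\Theta(N)}$. We construct cooperative problems with critic approximation error $N^{-\Omega(N)}$ on which single-timescale AC, started at an optimal policy, reaches nearly the worst policy within $\mathcal O(\varepsilon^{-2})$ iterations and then oscillates between the two forever. Oscillations of constant size also occur for Boltzmann policies. Conversely, for analytic policies with $d$ bounded or periodic parameters, the long-run oscillation of the return is at most $\sqrt\varepsilon\,(C\sqrt d\log(2/\varepsilon))^{d+1}$, whatever the numbers of states and actions. As by-products, we show that essentially arbitrary dynamics can occur below the floor, and that the critic need not converge to its temporal difference fixed point.

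## 1 Introduction

In networked multi-agent reinforcement learning (Zhang et al., 2018), $N$ agents with private rewards maximize their mean return by communicating with neighbors. Decentralized AC is the standard algorithm for this model. Each agent improves its policy using a critic, and the critics are averaged over the network. Since the state space is large, the critics use function approximation and are rarely exact.

**Related works and motivations.** Luo and Li (2023) studied the practical *single-timescale* form of this algorithm, in which the actor and the critic use proportional step sizes. Their guarantee has the form
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(\theta_k)\|^2\le\tilde{\mathcal O}(K^{-1/2})+\mathcal O(\varepsilon),\tag{1}$$
where the floor $\varepsilon$ collects the approximation and sampling errors. Single-agent bounds of the same shape appear in Wu et al. (2020), Olshevsky and Gharesifard (2023), and Chen and Zhao (2023). Recent global guarantees (Hamza and Chen, 2026; Kumar et al., 2026) concern tabular problems.

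It is tempting to read (1) as convergence up to a small error. However, a small downhill slope can add up to a large loss if it is followed for long enough. Known examples in which a biased update harms the policy (Nota and Thomas, 2020; Gözel, 2026) do not address a bias that is tiny compared with the loss. This leads to the following question:

*How small must the error floor be for decentralized AC to keep the return it has gained?*

**Main contributions.** We answer this question up to a constant in the exponent.

- We construct problems with $\varepsilon\le N^{-(1-\zeta)N}$, for any fixed $\zeta>0$, on which the return oscillates between nearly its best and nearly its worst value (Theorem 1). The state space, local policy class, mixing time and critic dimension do not grow with $N$. The failure occurs at every step size ratio and has a counterpart for Boltzmann policies (Theorem 2).
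- We prove a converse that is uniform over environments (Theorem 3). Together, these results show that $\Theta(N\log N)$ bits of accuracy are necessary and sufficient.
- We show that the dynamics below the floor can be prescribed independently of the return (Theorem 4). We also show that the floor-free bound on the critic stated by Luo and Li needs a floor (Corollary 2).

**Discussion on the closest works.** Bhatnagar et al. (2009) showed that, on a fixed problem, AC approaches the stationary set as its bias tends to zero. Tadić and Doucet (2017) bounded the oscillation of biased gradient search using the quantitative Sard theorem of Yomdin (1983) and Łojasiewicz inequalities. Their constants depend on the objective in an unspecified way. Theorem 3 follows their strategy, combines it with the Lyapunov function of Luo and Li, and obtains an explicit dependence on the dimension by a valley-line argument in the style of D'Acunto and Kurdyka (2006).

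Balcan et al. (2013) studied how small perturbations accumulate in best-response dynamics. Our construction is also related to Nesterov's Chebyshev–Rosenbrock valley (see Jarre, 2013), to ill-conditioned sign matrices (Håstad, 1994; Alon and Vu, 1997), and to potential-based reward shaping (Ng et al., 1999). To our knowledge, no earlier work determines how the tolerable critic error scales with the number of agents.

## 2 Preliminary

### 2.1 Markov decision process

The agents share a finite state space $\mathcal S$, a transition kernel $\mathcal P$ and a discount factor $\gamma\in(0,1)$. Agent $i$ has a finite action set, a reward $r^i(s,a)$ and a policy $\pi_{\theta^i}(a^i|s)$. We write $\bar r=\frac1N\sum_ir^i$ and $\theta=(\theta^1,\dots,\theta^N)\in\mathbb R^d$. The joint policy is $\pi_\theta=\prod_i\pi_{\theta^i}$, and its stationary state distribution is $\mu_\theta$. For a fixed initial distribution, the normalized return is
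$$J(\theta)=(1-\gamma)\,\mathbb E\sum_{k\ge0}\gamma^k\bar r(s_k,a_k).$$

### 2.2 Policy gradient and the error floor

Let $V_\theta$ and $A_\theta$ be the value and advantage functions of $\bar r$, and let $\psi_\theta=\nabla\log\pi_\theta$. The policy gradient theorem gives $\nabla J=\mathbb E[A_\theta\psi_\theta]$, with states drawn from the discounted visitation distribution.

Let $\mathbb E_\theta$ denote expectation over $s\sim\mu_\theta$, $a\sim\pi_\theta$ and $s'\sim\mathcal P$. The critic $\phi(s)^\top\omega$ approximates $V_\theta$, and the reward estimator $\varphi(s,a)^\top\lambda$ approximates $\bar r$. Put $w=(\omega,\lambda)$ and
$$\mathbf A_\theta=\operatorname{diag}\big(\mathbb E_\theta[\phi(s)(\gamma\phi(s')-\phi(s))^\top],\,-\mathbb E_\theta[\varphi\varphi^\top]\big).$$
The fixed point of the two estimators is $w^*(\theta)=(\omega^*(\theta),\lambda^*(\theta))=-\mathbf A_\theta^{-1}\mathbb E_\theta[\bar r\,(\phi,\varphi)]$. The two parts of the floor are
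$$\varepsilon_{app}=\sup_\theta\mathbb E_\theta\big[|V_\theta-\phi^\top\omega^*(\theta)|^2+|\bar r-\varphi^\top\lambda^*(\theta)|^2\big],$$
$$\varepsilon_{sp}=\sup_\theta\|\mathbb E_\theta[A_\theta\psi_\theta]-\nabla J(\theta)\|^2.$$
Here $\varepsilon_{sp}$ is the actual sampling error, whereas Luo and Li use this symbol for an a priori bound on it.

## 3 Algorithm

We analyze Algorithm 1 of Luo and Li (2023) under Markovian sampling. Iteration $k$ has three steps.

1. **Sampling.** Draw $a_k\sim\pi_{\theta_k}(\cdot|s_k)$ and $s_{k+1}\sim\mathcal P(\cdot|s_k,a_k)$. Write $\phi_k,\varphi_k,r_k^i,\psi_k^i$ for the features, local rewards and local scores at time $k$.
2. **Consensus.** If $K_c$ divides $k$, set $\tilde w_k^i=\sum_jW^{ij}w_k^j$. Otherwise set $\tilde w_k^i=w_k^i$.
3. **Local updates.** Each agent computes
$$\begin{aligned}
\lambda^i_{k+1}&=\Pi\big(\tilde\lambda^i_k+\beta_k(r^i_k-\varphi_k^\top\lambda^i_k)\varphi_k\big),\\
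\omega^i_{k+1}&=\Pi\big(\tilde\omega^i_k+\beta_k(r^i_k+(\gamma\phi_{k+1}-\phi_k)^\top\omega^i_k)\phi_k\big),\\
\theta^i_{k+1}&=\theta^i_k+\alpha_k\big(\varphi_k^\top\lambda^i_{k+1}+(\gamma\phi_{k+1}-\phi_k)^\top\omega^i_{k+1}\big)\psi^i_k.
\end{aligned}$$

The map $\Pi$ projects onto the ball of radius $2/\varrho$, with $\varrho$ from Assumption 2. The agents start from a common $w_0$ with $\|\omega_0\|,\|\lambda_0\|\le1/\varrho$. The period $K_c$ is fixed, and $\bar w_k$ denotes the average of the $w_k^i$.

For constants $\bar\alpha,\bar\beta>0$, the step sizes are
$$\alpha_k=\frac{\bar\alpha}{\sqrt{\max\{K,k\}}},\qquad\beta_k=\bar\beta\alpha_k.$$
Thus the first $K$ iterations use the constant step size of (1), after which the run continues with decreasing step sizes. We always take $K$ large enough that $\alpha_0,\beta_0\le1/2$. The long-run oscillation of the return is measured by
$$\mathrm{Swing}=\limsup_{k\to\infty}J(\theta_k)-\liminf_{k\to\infty}J(\theta_k).$$

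## 4 Main results

### 4.1 Assumptions

The first five assumptions are those of Luo and Li.

**Assumption 1 (boundedness).** $|r^i|\le1$, $\|\phi\|\le1$ and $\|\varphi\|\le1$.

**Assumption 2 (exploration).** There is $\varrho>0$ with $x^\top\mathbf A_\theta x\le-\varrho\|x\|^2$ for all $x,\theta$.

**Assumption 3 (Lipschitz policy).** Every local score is bounded by $C_\psi$ and is $L_\psi$-Lipschitz in $\theta^i$.

**Assumption 4 (mixing).** There are $\kappa>0$ and $\rho<1$ such that, under any fixed $\pi_\theta$ and from any state, the law of $s_k$ is within $\kappa\rho^k$ of $\mu_\theta$ in total variation.

**Assumption 5 (network).** $W$ is doubly stochastic, with second singular value $\nu<1$.

The converse needs a complex version of Assumption 3.

**Assumption 6 (analytic policy).** There is $r_0>0$ such that each $\log\pi_{\theta^i}(a^i|s)$ extends holomorphically to $\|\operatorname{Im}\theta^i\|<r_0$, where its Hessian has operator norm at most $L_\psi$.

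Assumption 6 holds for Boltzmann (log-linear softmax) policies with bounded features. It also holds when the action probabilities are positive trigonometric polynomials.

Our lower bounds use *regular families* of instances, indexed by all sufficiently large $N$. Such a family has the following properties:

- Assumptions 1–4 and 6 hold with constants independent of $N$, and $W$ is any matrix satisfying Assumption 5.
- The state space and the local policy class do not depend on $N$.
- All agents have the same reward, $\phi$ and $\varphi$ are scalar, and $\varepsilon_{sp}=0$.

On these instances we initialize $w_0=w^*(\theta_0)$. The discount factor and $\bar\alpha$ are arbitrary but fixed.

### 4.2 Collapse under a tiny critic error

**Theorem 1.** *For every $\zeta\in(0,1)$ there are constants $c,C>0$ and a regular family, with one $2\pi$-periodic parameter per agent, such that*
$$0<\varepsilon_{app}\le N^{-(1-\zeta)N},\qquad\Gamma:=\max J-\min J\ge c.$$
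*There is a global maximizer $\theta_0$ of $J$ such that the following holds with probability at least $1-1/K$, for every $\bar\beta$ and every $K\ge C\varepsilon_{app}^{-2}$. Each of the inequalities*
$$J(\theta_k)\le\min J+\zeta\Gamma,\qquad J(\theta_k)\ge\max J-\zeta\Gamma$$
*holds for infinitely many $k$, and the first holds for some $k\le K$.*

Up to logarithms, $K\asymp\varepsilon_{app}^{-2}$ is the budget at which the vanishing term of (1) reaches the floor. This budget is already enough to lose almost the entire range of the return. A faster critic or a better network does not help.

The phenomenon does not depend on periodic parameters.

**Theorem 2.** *There are a constant $c>0$ and a regular family with Boltzmann policies, two parameters per agent and $\varepsilon_{app}\le N^{-cN}$ with the following property. For a suitable $\theta_0$ and every $\bar\beta$, with probability tending to one as $K\to\infty$, all iterates lie in $[-1,1]^{2N}$ and $\mathrm{Swing}\ge c$.*

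### 4.3 Stability below the threshold

**Theorem 3.** *Suppose Assumptions 1–6 hold. Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge\varepsilon_{app}+\varepsilon_{sp}$, let $R\ge1$, and define*
$$\Delta=\sqrt\varepsilon\,\Big(CR\sqrt d\,\log\frac2\varepsilon\Big)^{d+1},$$
*where $C$ depends only on $\gamma,C_\psi,L_\psi,r_0$. Suppose $\bar\beta$ satisfies (9) below. With probability tending to one as $K\to\infty$, both of the following hold.*

1. *Whenever $k\le l$ and $\theta_k,\dots,\theta_l\in[-R,R]^d$,*
$$J(\theta_l)\ge J(\theta_k)-\tfrac12\|\bar w_k-w^*(\theta_k)\|^2-\Delta.$$
2. *If all iterates lie in $[-R,R]^d$, then $\mathrm{Swing}\le\Delta$.*

*For $2\pi$-periodic policies, both conclusions hold with $R=\pi$ and no restriction on the iterates.*

Condition (9) is the usual requirement that the step size ratio exceed a problem-dependent constant. The bound $\Delta$ does not involve the numbers of states and actions, the mixing time or the network.

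**Corollary 1 (the threshold).** *Fix $R$, $\gamma$ and an analytic local policy class with $d_0$ parameters. In Theorem 3, a floor of at most $N^{-(3d_0+\zeta)N}$, for any fixed $\zeta>0$, gives $\Delta\to0$ as $N\to\infty$. For the classes of Theorems 1 and 2, a floor of $N^{-cN}$ permits a constant swing.*

Indeed, at $\varepsilon=N^{-(3d_0+\zeta)N}$ the factor multiplying $\sqrt\varepsilon$ is $N^{(3d_0/2+o(1))N}$. Equivalently, the largest team that is always protected at floor $\varepsilon$ has size
$$\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

### 4.4 Proof sketch

For the lower bounds, regard each parameter as an angle. A term $\cos(u'-qu)$ in the return locks $u'$ to $qu$, so the two agents behave like meshed gears. Along a train of total ratio $Q$, a force of order $1/Q$ on the last gear turns the first gear against a load of order one. We let the first gear determine the return, and the critic's error supplies the force on the last.

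With a fixed policy class, an ordinary train only gives $Q=e^{\mathcal O(N)}$. To go further, we pass $b$ angles through a Hadamard matrix $H$ and then through $H^\top$. This multiplies all of them by $b$ using coefficients $\pm1$. Feeding each output into the next input gives ratio $b^b$ with $2b$ additional agents. Bounded rewards make these couplings exponentially weak, so an ordinary train first reduces the load they must carry.

For the upper bound, the Lyapunov function can decrease only when its value is close to a near-critical value of $J$. The total loss is therefore controlled by the measure of those values. We bound this measure using analyticity of $J$ and Bézout's theorem.

### 4.5 Dynamics below the floor

Theorem 1 is a special case of a result in which the return and the dynamics are chosen separately.

**Theorem 4.** *Let $U,X_1,\dots,X_m$ be real trigonometric polynomials on $\mathbb R^m$ with $|\partial_jU|\le1$ and $|X_j|\le1$, and let $\zeta\in(0,1)$. There are constants $\varsigma,C>0$ and a regular family, with one $2\pi$-periodic parameter per agent and $\varepsilon_{app}\le N^{-(1-\zeta)N/m}$, in which the parameters $x\in\mathbb R^m$ of $m$ designated agents satisfy*
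$$|J(\theta)-\tfrac34-\varsigma U(x)|\le\zeta\varsigma\quad\text{for all }\theta.\tag{2}$$
*Every $x_0$ extends to an initial point $\theta_0$ with the following property. For every $\bar\beta$ and every $K\ge e^{CN}$, there is a deterministic clock $t_k\uparrow\infty$, with increments at most $\zeta$, such that with probability at least $1-1/K$,*
$$\Big\|x_l-x_k-\sum_{i=k}^{l-1}(t_{i+1}-t_i)X(x_i)\Big\|_\infty\le\zeta\quad\text{whenever }0\le t_l-t_k\le1.\tag{3}$$

Thus the agents approximately follow $\dot x=X(x)$, although $X$ is unrelated to $U$. Since the actor can move forever, a single-timescale critic can lag forever.

**Corollary 2.** *On each instance of Theorem 1 and for every $\bar\beta$,*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E|\omega_k^i-\omega^*(\theta_k)|^2>0.$$

The first inequality in Theorem 1 of Luo and Li (2023) bounds this average by $\mathcal O(\log^2K/\sqrt K)$. Corollary 2 shows that a floor must be added, as in Chen and Zhao (2023). It does not contradict their bound (1) on the gradient.

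## 5 Conclusion and future direction

We showed that the return of decentralized single-timescale AC is protected, in the worst case, exactly when the error floor is below $N^{-\Theta(N)}$. Three questions remain open. The constant in the exponent lies between $1$ and $3$ for one-parameter periodic classes, and we do not determine it. Theorem 3 does not quantify how large $K$ must be. Finally, our lower bounds do not cover fully tabular softmax actors, for which the threshold may differ.

## A Auxiliary lemmas

We write $|S|$ for the Lebesgue measure of $S\subset\mathbb R$, and $\mathcal F_k$ for the history just before $a_k$ is drawn. Matrix norms are operator norms.

**Lemma 1 (near-critical values of a polynomial).** *Let $P$ be a real polynomial of degree at most $p$ on $\mathbb R^n$, with $p\ge1$. For $\eta>0$, let $Z=\{x:\|x\|\le1,\ \|\nabla P(x)\|\le\eta\}$. Then $|P(Z)|\le10n(2p)^n\eta$.*

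*Proof.* Define $G:\mathbb R^{n+1}\to\mathbb R^n$ by
$$G(x,\ell)=x+\eta^{-2}\nabla^2P(x)\nabla P(x)-\ell\,\nabla P(x).$$
Its components have degree at most $2p$. By Sard's theorem, it has a regular value $v$ with $\|v\|\le1$. Then $M=G^{-1}(v)$ is a smooth curve, possibly empty. Put
$$f(x)=\|x-v\|^2+\eta^{-2}\|\nabla P(x)\|^2,\qquad M'=\{(x,\ell)\in M:f(x)\le5\}.$$

Let $t\in P(Z)$ be a regular value of $P$. The function $f$ is coercive and is at most $5$ on $Z$. It therefore attains its minimum over $\{P=t\}$, and this minimum is at most $5$. The Lagrange condition at a minimizer is $G(x,\ell)=v$. Hence almost every $t\in P(Z)$ is a value of $P$ on $M'$, and
$$|P(Z)|\le\int_{M'}|dP|\le\sqrt5\,\eta\sum_{i=1}^n\int_{M'}|dx_i|=\sqrt5\,\eta\sum_{i=1}^n\int\#\big(M'\cap\{x_i=c\}\big)\,dc.$$
Only $|c-v_i|\le\sqrt5$ contributes. For almost every $c$, the hyperplane $x_i=c$ is transverse to $M$. The intersection points are then nondegenerate solutions of $G=v$, $x_i=c$, and Bézout's theorem bounds their number by $(2p)^n$. ∎

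**Lemma 2 (near-critical values of the return).** *Suppose Assumptions 1 and 6 hold. For $0<\eta\le1$ and $R\ge1$, the compact set*
$$\mathcal B(\eta,R)=\{J(\theta)+t:\ \theta\in[-R,R]^d,\ \|\nabla J(\theta)\|\le\eta,\ |t|\le\eta\}$$
*has measure at most $\eta\,(CR\sqrt d\log(2/\eta))^{d+1}$, where $C$ depends only on $\gamma,L_\psi,r_0$.*

*Proof.* Let $r=\min\{1,r_0,\sqrt{(1-\gamma)/L_\psi}\}$, and take real $\theta,y$ with $\|y\|<r$. The first-order term of $\log\pi_{\theta+\mathrm iy}$ in $y$ is purely imaginary. Summing the second-order bounds over the agents gives
$$|\pi_{\theta+\mathrm iy}(a|s)|\le\pi_\theta(a|s)\,e^{L_\psi\|y\|^2/2}\le\pi_\theta(a|s)\,e^{(1-\gamma)/2}.$$
Since $\gamma e^{(1-\gamma)/2}\le\sqrt\gamma$, the series defining $J$ converges uniformly on this tube. Thus $J$ is holomorphic there, and $|J|\le e^{1/2}(1-\gamma)/(1-\sqrt\gamma)\le4$.

Cover $[-R,R]^d$ by at most $(9R\sqrt d/r)^d$ balls of radius $r/8$. For a ball with center $\theta^\circ$, put $f(x)=J(\theta^\circ+rx/4)$. This function is holomorphic and bounded by $4$ on the complex ball $\|x\|<4$. Let $P$ be its Taylor polynomial of degree $p=\lceil\log_2(4/\eta)\rceil$. Cauchy's estimates along complex lines give $|f-P|\le4\cdot2^{-p}\le\eta$ for $\|x\|\le2$, and then $\|\nabla f-\nabla P\|\le\eta$ for $\|x\|\le1$.

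Every point of $\mathcal B(\eta,R)$ coming from this ball therefore equals $P(x)+4\eta u$, with $\|x\|\le\frac12$, $|u|\le\frac12$ and $\|\nabla P(x)\|\le2\eta$. Apply Lemma 1 to this polynomial in $(x,u)$, with tolerance $5\eta$. The ball contributes measure at most $50(d+1)(2p)^{d+1}\eta$. Summing over the balls proves the claim. ∎

The mean dynamics of the algorithm are
$$\dot\theta=g(\theta,w):=\mathbb E_\theta\big[(\varphi^\top\lambda+(\gamma\phi(s')-\phi(s))^\top\omega)\,\psi_\theta\big],\qquad\dot w=\bar\beta\,\mathbf A_\theta(w-w^*(\theta)).\tag{4}$$
Under Assumptions 3 and 4, the stationary law of $(s,a,s')$ is Lipschitz in $\theta$ in total variation (Wu et al., 2020, Lemma B.1). With Assumptions 1 and 2, this makes $w^*$ Lipschitz, with a constant that we call $L_w$. It also makes the right side of (4) bounded and Lipschitz for bounded $w$. The next lemma is a standard form of the ODE method (see Benaïm, 1999).

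**Lemma 3 (tracking the mean dynamics).** *Suppose Assumptions 1–5 hold, and fix $T,\xi>0$. Let $\Theta_k=(\theta_k,\bar w_k)$. With probability tending to one as $K\to\infty$, the following holds for all $k\le l$ with $t=\sum_{j=k}^{l-1}\alpha_j\le T$: the point $\Theta_l$ is within $\xi$ of the solution of (4) started at $\Theta_k$ and run for time $t$.*

*Proof.* Constants here may depend on the instance. We may assume that $T\ge2$ and that $\xi$ is small.

A projected update moves $\tilde w_k^i$ by $\mathcal O(\alpha_0)$. Consensus preserves the average and contracts the disagreement by $\nu$ every $K_c$ steps. Hence $\|w_k^i-\bar w_k\|$ and $\|\Theta_{k+1}-\Theta_k\|$ are $\mathcal O(\alpha_0)$. When no projection is active,
$$\Theta_{k+1}=\Theta_k+\alpha_k\big(f(\Theta_k)+n_k+\mathcal O(\alpha_0)\big).$$
Here $f$ is the right side of (4), and the bounded noise $n_k$ is the sampled direction at $\Theta_k$ minus its stationary mean.

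Couple the last $p$ transitions with transitions under the frozen policy $\pi_{\theta_{k-p}}$. Assumptions 3 and 4 give
$$\|\mathbb E[n_k|\mathcal F_{k-p}]\|=\mathcal O(\rho^p+p^2\alpha_0).$$
Given $\xi'>0$, fix $p$ large. Along each residue class modulo $p+1$, the variables $n_k-\mathbb E[n_k|\mathcal F_{k-p}]$ are bounded martingale differences. The first $p$ noise terms contribute only $\mathcal O(p\alpha_0)$. By the maximal Azuma inequality, all partial sums of $\alpha_jn_j$ in the window starting at $k$ have norm at most $\xi'$, except with probability $\mathcal O(e^{-c/\alpha_k})$. These probabilities sum to $o(1)$ as $K\to\infty$. For small $\xi'$, Gronwall's inequality proves the claim up to the first active projection.

Along (4), we have $\frac d{dt}\|\omega\|\le\bar\beta(1-\varrho\|\omega\|)$, and likewise for $\lambda$. Norms that start below $1.5/\varrho$ therefore stay below it, and do so by a fixed margin after time $1$. Induction over windows of length between $1$ and $2$ keeps the averaged norms below $1.5/\varrho+\xi$. So no projection is ever active. ∎

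## B Supporting lemmas

### B.1 The gear train

Fix integers $q\ge8$ and $n\ge1$. Let $H$ be a Hadamard matrix of large order $b$, so that its entries are $\pm1$ and $H^\top H=bI$. A *train* consists of $n+1+2b$ real angles
$$x=u_0,\ u_1,\dots,u_n=y_0,\qquad y_1,\dots,y_b,\qquad z\in\mathbb R^b.$$
In this subsection $\theta$ denotes the vector of these angles. Let $y^-=(y_0,\dots,y_{b-1})$ and $y^+=(y_1,\dots,y_b)$. Define the *slips*
$$\sigma_l=u_l-qu_{l-1}\quad(1\le l\le n),\qquad\chi=(\chi',\chi'')=(z-Hy^-,\ y^+-H^\top z),$$
and let $B$ be the matrix of the linear map $(y_0,\dots,y_b,z)\mapsto\chi$. Set $c_l=(2/q)^l$ for $0\le l\le n$ and $c_{n+1}=4c_n/\sqrt b$. Define
$$\mathcal E(\theta)=\sum_{l=1}^nc_l(1-\cos\sigma_l)+c_{n+1}\sum_{j=1}^{2b}(1-\cos\chi_j),$$
$$\Omega=\{\theta:\ |\sigma_l|\le1\text{ for all }l,\ \|\chi\|\le1\}.$$

Let $v$ be the vector with coordinates $u_l=q^l$, $y_j=q^nb^j$ and $z=Hy^-$. All its slips vanish, so $\langle v,\nabla\mathcal E\rangle=0$ everywhere. Its $y_b$ coordinate is $Q=q^nb^b$. Summing geometric series gives $Q^2\le\|v\|^2\le2Q^2$ for large $b$. Finally, put $\tau=q/Q$, so that $\tau/c_n\le qb^{-b}$.

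**Lemma 4 (geometry of the train).** *We have $\|BB^\top-(b+1)I\|\le2\sqrt b$. For large $b$ and $\theta\in\Omega$,*
$$|y_b/Q-x|\le2/q,\qquad\big|\langle v,\theta\rangle/\|v\|^2-x\big|\le3/q.$$

*Proof.* Write $y^\pm=S_\pm y$, so that $S_\pm S_\pm^\top=I$. Both diagonal blocks of $BB^\top$ equal $(b+1)I$. The off-diagonal block is $-HS_-S_+^\top-H$, whose norm is at most $2\sqrt b$.

On $\Omega$, we have $|u_l/q^l-x|\le1/(q-1)$. Moreover, $y^+-by^-=\chi''+H^\top\chi'$ has entries of size at most $\sqrt{b+1}$. Hence
$$\Big|\frac{y_j}{q^nb^j}-x\Big|\le\frac1{q-1}+\frac{\sqrt{b+1}}{q^n(b-1)}\le\frac2q.$$
Next, $\langle v_z,z\rangle=b\langle v_{y^-},y^-\rangle+\langle v_z,\chi'\rangle$ and $\|v_z\|^2=b\|v_{y^-}\|^2$. Thus $\langle v,\theta\rangle/\|v\|^2$ is a convex combination of the numbers $u_l/q^l$ and $y_j/(q^nb^j)$, plus an error of at most $1/\|v\|\le1/q$. ∎

**Lemma 5 (the gears hold).** *Let $b$ be large and $\theta\in\Omega$. Let $F=-\nabla\mathcal E(\theta)+f_0e_x+f_1e_{y_b}$, where $|f_0|\le1$ and $|f_1|\le c_n$. If $G$ is one of $\sigma_1^2,\dots,\sigma_n^2,\|\chi\|^2$ and $G(\theta)\ge0.81$, then $\langle\nabla G,F\rangle\le-c_n$.*

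*Proof.* Dots denote derivatives in the direction $F$. Put $T_l=c_l\sin\sigma_l$ for $1\le l\le n$ and $T_0=-f_0$. Let $qT_{n+1}$ be the $y_0$ coordinate of $-c_{n+1}B^\top\sin\chi$. Then $\dot u_l=-T_l+qT_{l+1}$ for $0\le l\le n$, so
$$\dot\sigma_l=-(1+q^2)T_l+qT_{l-1}+qT_{l+1}.$$
We have $|qT_{l-1}|\le q^2c_l/2$ and $|qT_{l+1}|\le5c_l$. For $l=n$, the second bound uses $\|B\|\le\sqrt b+1$. If $0.9\le\sigma_l\le1$, then $\sin\sigma_l\ge3/4$, and
$$\dot\sigma_l\le c_l\big(-\tfrac34(1+q^2)+\tfrac12q^2+5\big)\le-c_l.$$
The case of negative $\sigma_l$ is symmetric.

For the Hadamard block, $\dot\chi=-c_{n+1}BB^\top\sin\chi+Bf$, where $f=-T_ne_{y_0}+f_1e_{y_b}$ has norm at most $2c_n$. On $\Omega$, we have $\langle\chi,\sin\chi\rangle\ge0.84\|\chi\|^2$. For $\|\chi\|\ge0.9$, Lemma 4 gives
$$\langle\chi,\dot\chi\rangle\le c_n\sqrt b\,\|\chi\|\big(-4\cdot0.84\cdot0.9+2+\mathcal O(b^{-1/2})\big)\le-c_n.\qquad∎$$

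### B.2 Error of the critic

The next lemma turns a small critic error into a force. The environment lends a small reward and collects it with interest one step later. The critic cannot see the debt.

**Lemma 6 (hidden debt).** *Fix a state-independent local policy class satisfying Assumptions 3 and 6. Let $\hat\Phi(a)$ and $D(a',a)$ be bounded uniformly in $N$, and put $\Phi(\theta)=\mathbb E_{a\sim\pi_\theta}\hat\Phi(a)$. Suppose that $D$ involves the actions of a fixed number of agents, that $D(a,a)=0$, and that $D$ has mean zero under $\pi_\theta\otimes\pi_\theta$ for every $\theta$.*

*Then there are $\varsigma\in(0,1]$ and a regular family with*
$$J=\tfrac34+\varsigma\Phi,\qquad\omega^*=\frac J{1-\gamma},\qquad\varepsilon_{app}=\frac{\varsigma^2}{\gamma^2}\sup_\theta\mathbb E_{\pi_\theta\otimes\pi_\theta}D^2.$$
*With $h_k=\varsigma(1-(1-\gamma)\beta_k)\alpha_k\in[\varsigma\alpha_k/2,\alpha_k]$, the actor satisfies*
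$$\theta_{k+1}=\theta_k+h_k\Big(\nabla\Phi(\theta_k)+\nabla_\theta\mathbb E_{a\sim\pi_\theta}D(a_{k-1},a)\big|_{\theta_k}+M_k\Big),\tag{5}$$
*where $\mathbb E[M_k|\mathcal F_k]=0$. The coordinates of $M_k$ and of the whole bracket are bounded uniformly in $N$.*

*Proof.* The state $s_k=(a_{k-2},a_{k-1})$ records the last two actions of the agents involved in $D$. The initial state has equal entries, so $D(s_0)=0$. Under a fixed policy, the chain is stationary after two steps. The next state $s'$ is determined by $(s,a)$. Give every agent the reward
$$r(s,a)=\tfrac34+\varsigma\big(\hat\Phi(a)+D(s')-D(s)/\gamma\big),$$
with $\varsigma$ independent of $N$ and small enough that $r\in[\frac12,1]$.

The terms involving $D$ telescope in the discounted sum. This gives the formula for $J$, together with
$$V_\theta(s)=\frac{J(\theta)}{1-\gamma}-\frac\varsigma\gamma D(s),\qquad A_\theta(s,a)=\varsigma\big(\hat\Phi(a)-\Phi(\theta)\big).$$
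Neither the advantage nor the policy depends on $s$, so $\varepsilon_{sp}=0$.

Take $\phi=1$ and $\varphi=r$. Assumption 2 holds with $\varrho=\min\{1-\gamma,\frac14\}$, and $\lambda^*=1$. Since $D$ has stationary mean zero, $\omega^*=J/(1-\gamma)$. The formula for $\varepsilon_{app}$ follows.

All agents hold the same critic, so consensus changes nothing. Also $\lambda_k=1$ and $0\le\omega_k\le1/(1-\gamma)$ for all $k$, so the projection is inactive. The actor's temporal difference error is
$$r_k-(1-\gamma)\omega_{k+1}=\big(1-(1-\gamma)\beta_k\big)\big(r_k-(1-\gamma)\omega_k\big).$$
Multiply by the score and condition on $\mathcal F_k$. The terms that do not depend on $a_k$ have mean zero, which gives (5). ∎

## C Proof of main results

### C.1 Proof of Theorem 4

Constants $C$ do not depend on $N$, $K$ or $\bar\beta$.

**Policy class.** Choose $q\ge8$ at least as large as the degrees of $U$ and $X$, with $10m/q\le\zeta$ and $3/\log_2(q/2)\le\zeta$. Each agent chooses one of the $3q$ angles $a\in\frac{2\pi}{3q}\{0,\dots,3q-1\}$ with probability
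$$\pi_\vartheta(a)=\frac1{6q}\Big(1+\sum_{|j|<2q}\Big(1-\frac{|j|}{2q}\Big)e^{\mathrm ij(\vartheta-a)}\Big).$$
The sum is a Fejér kernel, so $\pi_\vartheta\ge1/(6q)$ and Assumptions 3 and 6 hold. For $1\le|j|\le q$, orthogonality of characters shows that
$$E_j(a)=\frac{2e^{\mathrm ija}}{1-|j|/(2q)}$$
has mean $e^{\mathrm ij\vartheta}$ and modulus at most $4$.

Let $f$ be a real trigonometric polynomial in $\theta$ of degree at most $q$ in each variable. Replacing each nonconstant factor $e^{\mathrm ij\theta^i}$ by $E_j(a^i)$ gives a real function $\hat f(a)$ with mean $f(\theta)$.

**Instance.** Let $b$ be the largest number of the form $2^i12^j$ for which $n=\lfloor N/m\rfloor-2b-1$ is at least $\zeta b$. Kronecker products give Hadamard matrices of these orders. The ratios of consecutive orders tend to one, because $\log_212$ is irrational. Hence, for large $N$,
$$e^{-CN}\le c_n\le8^{-b},\qquad b^{-2b}\le N^{-(1-\zeta)N/m}.$$

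Form $m$ trains $\theta^{(1)},\dots,\theta^{(m)}$, whose first angles make up $x$. The actions of any remaining agents have no effect. Let $i_j$ be the agent holding the angle $y_b$ of train $j$, and set
$$\Phi=U(x)-\sum_{j=1}^m\mathcal E(\theta^{(j)}),\qquad D(a',a)=\tau\sum_{j=1}^m\hat X_j(a')\operatorname{Im}\big(E_1(a^{i_j})\overline{E_1(a'^{\,i_j})}\big).$$
Each entry of $\chi$ involves $b+1$ agents. Therefore
$$|\hat{\mathcal E}|\le17\sum_{l=1}^nc_l+2bc_{n+1}(1+4^{b+1})\le C.$$
The conditions on $D$ in Lemma 6 hold, and $|D|\le C\tau$. We obtain a regular family with $\varepsilon_{app}\le C\tau^2\le b^{-2b}$. Moreover, $0\le\mathcal E\le4/(q-2)+4bc_{n+1}\le6/q$ for large $N$, which proves (2).

Start train $j$ at $x_{0,j}v$. Equation (5) becomes
$$\theta_{k+1}=\theta_k+h_k\Big(\nabla\Phi(\theta_k)+\tau\sum_jY_{k,j}e_{i_j}+M_k\Big),\tag{6}$$
where
$$Y_{k,j}=\hat X_j(a_{k-1})\operatorname{Re}\big(e^{\mathrm i\theta_k^{i_j}}\overline{E_1(a_{k-1}^{i_j})}\big).$$
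Every parameter moves by at most $C\alpha_0$ per step, and different agents act independently given the past. Hence $|Y_{k,j}|\le C$ and, for $k\ge1$,
$$|\mathbb E[Y_{k,j}|\mathcal F_{k-1}]-X_j(x_k)|\le C\alpha_0.\tag{7}$$

**No gear slips.** Let $G$ be one of the at most $N$ quadratic functions in Lemma 5. That lemma applies to (6), since $\tau|Y_{k,j}|\le c_n$ for large $N$. On $\Omega$, we have $\|\nabla G\|\le C\sqrt N$ and $\|\nabla^2G\|\le CN$. Put $\xi_k=\langle\nabla G(\theta_k),M_k\rangle$ while all trains lie in $\Omega$, and $\xi_k=0$ afterwards. These are martingale differences bounded by $CN$.

Take $K\ge e^{C'N}$ with $C'$ large. Before the first exit from $\Omega$, one step changes $G$ by at most $0.05$. If also $G(\theta_k)\ge0.81$, then
$$G(\theta_{k+1})-G(\theta_k)\le h_k(\xi_k-c_n)+CN^2h_k^2\le h_k(\xi_k-c_n/2).$$
Since $G(\theta_0)=0$, an exit requires $\sum_{i=k}^{l-1}h_i(\xi_i-c_n/2)\ge0.1$ for some $G$ and some $k<l$.

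Fix $G$ and $k$. By Hoeffding's lemma, the exponential of $c_n/(CN^2\alpha_k)$ times this sum is a supermartingale in $l$. Ville's inequality bounds the probability that the sum ever reaches $0.1$ by $\exp(-0.1c_n/(CN^2\alpha_k))$. This is at most $\exp(-\max\{K,k\}^{1/4})$. After a union bound over $G$ and $k$, all trains remain in $\Omega$ forever, except with probability $1/(2K)$.

**Slow motion.** Put $\bar x_{k,j}=\langle v,\theta_k^{(j)}\rangle/\|v\|^2$, and define the clock by $t_0=0$ and $t_{k+1}-t_k=qh_k/\|v\|^2$. Since $\langle v,\nabla\mathcal E\rangle=0$ and $\tau Q=q$, equation (6) gives the exact identity
$$\bar x_{k+1,j}-\bar x_{k,j}=(t_{k+1}-t_k)\Big(Y_{k,j}+\frac{\partial_jU(x_k)}q+\frac{\langle v,M_k^{(j)}\rangle}q\Big).\tag{8}$$

Consider a window that starts at $k$ and has clock length at most one. Sum (8) over it, and split $Y_{i,j}$ into its conditional mean and a martingale difference. This produces two martingales. For each, the squared bounds on the increments sum to at most
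$$CN\|v\|^2\sum_i(t_{i+1}-t_i)^2\le CN\alpha_k.$$
By the maximal Azuma inequality, both stay within $1/q$ of zero, except with probability $4\exp(-1/(CN\alpha_k))$. The sum of these probabilities over $k$ and $j$ is at most $1/(2K)$.

The term $\partial_jU/q$ contributes at most $1/q$. So do the error in (7) and the term $i=0$ taken together. By Lemma 4, replacing $\bar x$ by $x$ at the two endpoints costs at most $6/q$. The total error is at most $10/q\le\zeta$, which proves (3). ∎

### C.2 Proof of Theorem 1 and Corollary 2

Apply Theorem 4 with $m=1$, $U=\cos$, $X=1$, $x_0=0$ and accuracy $\zeta'=\zeta/10$. Then $\theta_0=0$ maximizes $\Phi=\cos x-\mathcal E$, and $\Gamma\ge2\varsigma$. Also $\varepsilon_{app}>0$, since $D$ is not identically zero.

For large $N$, the condition $K\ge C\varepsilon_{app}^{-2}$ implies $K\ge e^{CN}$. By (3), $x_k$ advances by at least $0.8$ in each maximal window of clock length at most one. Its steps have size at most $C\alpha_0\le\zeta'$. It therefore passes within $\zeta'$ of every positive multiple of $\pi$. By (2), the return is within $3\zeta'\varsigma\le\zeta\Gamma$ of $\min J$ at the odd multiples and of $\max J$ at the even ones.

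The angle passes $\pi$ by clock time $4$. Since $\varepsilon_{app}\le C\tau^2$, we have $\|v\|^2\le2q^2/\tau^2\le C/\varepsilon_{app}$. Thus
$$t_K\ge\frac{q\varsigma\bar\alpha\sqrt K}{2\|v\|^2}\ge4$$
once the constant in $K\ge C\varepsilon_{app}^{-2}$ is large enough. This proves Theorem 1.

For Corollary 2, fix $N$ and put $e_k=\omega_k-\omega^*(\theta_k)$. On the event above, there is $T$, independent of $K$, such that $x_k$ makes a full turn in every block of $\lfloor T/\alpha_0\rfloor$ iterations before $K$. Hence $\omega^*(\theta_k)=J(\theta_k)/(1-\gamma)$ varies by at least $\varsigma$ in each block.

The mean dynamics give $\dot\omega=-\bar\beta(1-\gamma)(\omega-\omega^*(\theta))$. By Lemma 3, with probability tending to one, $\omega_k$ varies by at most $\bar\beta T\max|e_k|+\varsigma/2$ in every block, where the maximum is over that block. Consequently,
$$\max|e_k|\ge\frac{\varsigma}{2(\bar\beta T+2)}.$$
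Since $e_k$ changes by $\mathcal O(\alpha_0)$ per step, $|e_k|$ is at least half this bound on a fixed fraction of every block. This proves the corollary. The argument is unchanged if the step size ratio is $\bar\beta+\mathcal O(\alpha_0)$, as in Luo and Li. ∎

### C.3 Proof of Theorem 2

We realize each angle as the argument of a complex number. Take $q=8$ and a small absolute constant $\delta>0$. Constants in $\mathcal O(\cdot)$ are absolute, and $N$ is large depending on $\delta$.

**Policy class.** An action is a tuple $(a_1,\dots,a_{16})$ of vectors in $\{\pm1\}^2$. For $\vartheta\in\mathbb R^2$, let
$$\pi_\vartheta(a)\propto\exp\Big\langle\vartheta,\sum_ta_t\Big\rangle,\qquad Z=\frac{\tanh\vartheta_1+\mathrm i\tanh\vartheta_2}\delta.$$
Viewed as complex numbers, the variables $a_t/\delta$ are independent, with mean $Z$ and modulus $\sqrt2/\delta$. Their products give unbiased estimators of all monomials $Z^j\bar Z^k$ with $j+k\le16$.

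**Instance.** Let $b$ be the largest power of two for which $n=N-2b-1$ satisfies $c_n\le(\delta^2/4)^b$. Then $b$ is at least a constant multiple of $N$. Write $Z^i=e^{p^i+\mathrm i\angle^i}$, and use the arguments $\angle^i$ as the angles of one train.

To a slip $\sum_ik_i\angle^i$ associate the polynomial $\operatorname{Im}\prod_i(Z^i)^{k_i}$, where a negative power stands for the corresponding power of the conjugate. Group these polynomials with radial constraints as follows.

- For $l\le n$, the vector $S_l\in\mathbb R^2$ consists of the polynomial of $\sigma_l$ and of $\frac q2(|Z|^2-1)$ for the agent $u_{l-1}$.
- The vector $S_{n+1}$ consists of the $2b$ polynomials of $\chi$ and of $\frac{\sqrt b}2(|Z|^2-1)$ for each of the agents $y_0,\dots,y_b,z_1,\dots,z_b$.

Set
$$\Phi=\delta\operatorname{Re}Z^x-\frac12\sum_{l=1}^{n+1}c_l\|S_l\|^2,\qquad D(a',a)=\frac\tau{\delta^2}\operatorname{Im}\big(a_1^{y_b}\,\overline{a_1'^{\,y_b}}\big).$$
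The estimator of $\Phi$ is bounded uniformly in $N$. Indeed, the weights $c_l$ are summable, and the last group contributes at most $\mathrm{poly}(b)\,c_n(2/\delta^2)^{b+1}$. Lemma 6 gives a regular family with $\varepsilon_{app}\le b^{-2b}\le N^{-cN}$. Start at $Z^i=1$ for all $i$.

**Mean dynamics.** Work in the coordinates $(p,\angle)$, with real-valued angles. Let $\Omega'$ be the set where the angles lie in $\Omega$ and $\|S_l\|\le\delta$ for all $l$. On $\Omega'$, every $p^i$ is $\mathcal O(\delta)$. The $p$ coordinates of the last group have Euclidean norm $\mathcal O(\delta/\sqrt b)$, and hence $\ell^1$ norm $\mathcal O(\delta)$. All the monomials above therefore have modulus $1+\mathcal O(\delta)$. It follows that $|\sigma_l|$ and $\|\chi\|$ are $\mathcal O(\delta)$, so only the constraints $\|S_l\|\le\delta$ can be active.

For each agent, the Jacobian of $\vartheta\mapsto(p,\angle)$ is $\delta^{-1}$ times a rotation, up to relative error $\mathcal O(\delta)$. The loan contributes the one-form $\tau\operatorname{Im}(\bar Z\,dZ)=\tau|Z|^2d\angle$ at the agent $y_b$. After a constant rescaling of time, the actor equation in (4) is
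$$\frac d{dt}(p,\angle)=\mathsf G\big(\nabla\Phi+\tau|Z^{y_b}|^2e_{y_b}\big).$$
Here $\mathsf G$ is block diagonal over the agents, and $\|\mathsf G-I\|=\mathcal O(\delta)$.

**Invariance.** For $l\le n$, the Jacobian of $S_l$ is within $\mathcal O(\delta)$ of that of the linear map $(\sigma_l,\,qp^{u_{l-1}})$. The latter has smallest singular value $q$, norm $q$ on the coordinates of the agent $u_{l-1}$, and norm $1$ on those of the agent $u_l$.

The Jacobian of $S_{n+1}$ is within $\mathcal O(\delta\sqrt b)$ of $\operatorname{diag}(B,\sqrt b\,I)$. To see this, write a slip polynomial as $P_j\sin\chi_j$, where $P_j=1+\mathcal O(\delta)$ is the modulus of its monomial. The angular derivatives form the matrix $\operatorname{diag}(P_j\cos\chi_j)B$. The radial derivatives form a matrix of Frobenius norm at most $\delta\sqrt{b+1}$.

We now repeat the estimates of Lemma 5. For $l\le n$, the terms of $\Phi$ outside group $l$ exert forces of norm at most $(1+\mathcal O(\delta))c_{l-1}\delta$ on the agent $u_{l-1}$ and at most $5c_l\delta$ on the agent $u_l$. When $\|S_l\|=\delta$, this gives
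$$\langle S_l,\dot S_l\rangle\le c_l\delta^2\big(-q^2+q^2/2+5+\mathcal O(\delta)\big)<0.$$
The external force on the last group, including the loan, has norm at most $2c_n\delta$. When $\|S_{n+1}\|=\delta$, Lemma 4 gives
$$\langle S_{n+1},\dot S_{n+1}\rangle\le c_n\sqrt b\,\delta^2\big(-4+2+\mathcal O(\delta+b^{-1/2})\big)<0.$$
Thus the flow points strictly into $\Omega'$. This set is compact modulo translation by $2\pi v$, and its parameters $\theta$ lie in $(-1,1)^{2N}$.

**Rotation.** Let $\Psi=\Phi+\tau y_b$. Every $S_l$ is constant along $v$, so $\langle v,\nabla\Psi\rangle\ge\tau Q-2\delta\ge\tau Q/2$. Hence $\|\nabla\Psi\|\ge\tau/4$ on $\Omega'$. The force in the mean dynamics is $\nabla\Psi+\mathcal O(\delta\tau)$. For small $\delta$, we obtain $\dot\Psi\ge\tau^2/32$.

Apply Lemma 3 with $T=2$ and small $\xi$, on consecutive windows of length between $1$ and $2$. By compactness and strict invariance, the iterates lie in $\Omega'$ at the end of each window and within $\xi$ of it in between. Moreover, $\Psi$ gains a fixed positive amount in each window.

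Since $\Phi$ is bounded, $y_b\to\infty$. Lemma 4 then gives $x\to\infty$, in steps that tend to zero. Near $\Omega'$, we have $\Phi=\delta\cos x+\mathcal O(\delta^2)$. Therefore $\mathrm{Swing}\ge\varsigma\delta$. ∎

### C.4 Proof of Theorem 3

Put $C_1=3C_\psi$ and $\eta=(1+C_1)\sqrt\varepsilon$. If $3\eta>1$, then $\Delta\ge2$ for a suitable $C$, and the theorem follows from $|J|\le1$. Assume that $3\eta\le1$.

**Bias.** Given the state, the local scores are independent and centered. Hence $\mathbb E_\theta\langle u,\psi_\theta\rangle^2\le C_\psi^2$ for every unit vector $u$. It follows that $\|\mathbb E_\theta[Y\psi_\theta]\|\le C_\psi(\mathbb E_\theta Y^2)^{1/2}$ for every scalar random variable $Y$.

The exact temporal difference error has conditional mean $A_\theta$. Compare it first with the estimated error at $w^*(\theta)$, and then with the estimated error at $w$. With $e=w-w^*(\theta)$, this gives
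$$\|g(\theta,w)-\nabla J(\theta)\|\le\sqrt{\varepsilon_{sp}}+C_1\sqrt{\varepsilon_{app}}+C_1\|e\|\le\eta+C_1\|e\|.$$

**Lyapunov functions.** For $j=1,2$, let $\mathbb V^{(j)}=J-\frac j2\|e\|^2$. Along (4), for almost every time,
$$\dot{\mathbb V}^{(j)}\ge\|\nabla J\|^2-\|\nabla J\|(\eta+C_1\|e\|)+\bar\beta\varrho\|e\|^2-2L_w\|e\|\big(\|\nabla J\|+\eta+C_1\|e\|\big).$$
Suppose that
$$\bar\beta\varrho\ge1+(C_1+2L_w)^2+L_w^2+2L_wC_1.\tag{9}$$
Young's inequality yields
$$\dot{\mathbb V}^{(j)}\ge\tfrac12\|\nabla J\|^2+\|e\|^2-2\eta^2.$$
The right side is at least $\eta^2$ unless $\|\nabla J\|\le3\eta$ and $\|e\|^2\le3\eta^2$. Let $\mathcal B=\mathcal B(3\eta,R+1)$ be the set of Lemma 2. As long as $\theta\in[-R-1,R+1]^d$,
$$\mathbb V^{(j)}\notin\mathcal B\quad\Longrightarrow\quad\dot{\mathbb V}^{(j)}\ge\eta^2.\tag{10}$$
For periodic policies and $R=\pi$, this holds for all $\theta$. By Lemma 2, we can choose $C$ in the theorem so that $|\mathcal B|\le\Delta_0:=\Delta/15$.

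**Levels that cannot be crossed.** For bounded $w$, both Lyapunov functions are bounded and Lipschitz. Every interval of length $2\Delta_0$ contains a point outside $\mathcal B$. We can therefore choose a finite set of levels outside $\mathcal B$ that meets $[y-4\Delta_0,y]$ for every value $y$ of either function.

Choose $0<\upsilon\le\min\{\eta^2,\Delta_0\}$ smaller than the distance from these levels to the compact set $\mathcal B$. By (10), a solution starting with $\mathbb V^{(j)}\ge\ell$, for one of the levels $\ell$, satisfies
$$\mathbb V^{(j)}(t)\ge\ell+\min\{\eta^2t,\upsilon\}$$
while it remains in the enlarged box.

Apply Lemma 3 with $T=2$ and with $\xi<1/2$ so small that moving by $\xi$ changes $\mathbb V^{(j)}$ by at most $\upsilon$. Consider a window of length between $1$ and $2$ that starts with $\mathbb V^{(j)}\ge\ell$. The iterates satisfy $\mathbb V^{(j)}\ge\ell-\upsilon$ throughout the window and $\mathbb V^{(j)}\ge\ell$ at its end. By induction over windows,
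$$\mathbb V^{(j)}(\Theta_l)\ge\mathbb V^{(j)}(\Theta_k)-5\Delta_0\tag{11}$$
whenever $\theta_k,\dots,\theta_l\in[-R,R]^d$. In the periodic case, (11) holds for all $k\le l$.

Since $J\ge\mathbb V^{(1)}$, inequality (11) proves the first claim. If (11) holds for all $k\le l$, then the upper and lower limits of each $\mathbb V^{(j)}(\Theta_k)$ differ by at most $5\Delta_0$. Finally, $J=2\mathbb V^{(1)}-\mathbb V^{(2)}$, so $\mathrm{Swing}\le15\Delta_0=\Delta$. ∎
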